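# Approximate Local Minimization of a Class of Nondifferentiable Problems in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unconstrained minimization of a smooth function of convex kinks, each applied to a smooth map. The kinks are arbitrary Lipschitz convex functions, known through values and subgradients, and they may enter the cost with signs that vary from point to point. The smooth functions and their gradients are Lipschitz, and the cost is bounded below. We prove that, when the arguments of the kinks carry a small random shift, a randomized algorithm gets close to a point at which no direction descends faster than a prescribed rate. It does so with any prescribed probability below one, after polynomially many evaluations, and without knowing the shift. In the absence of the shift, exponentially many evaluations are necessary. For signed sums of maxima of affine functions, whose negative weights are not too small, a variant finds an exact local minimum of the shifted problem by solving polynomially many linear programs.

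**Key Words.** Nondifferentiable optimization, differences of convex functions, directional stationarity, smoothed complexity, duality.

## 1. Introduction

Papavassilopoulos (Ref. 1), continuing work of Bertsekas (Ref. 2), studied costs in which max terms, called *kinks*, enter a smooth function nonlinearly. He showed that, at a regular local minimum, every active kink has a nonnegative weight, the weight being the partial derivative of the outer function with respect to that kink. He also proved local convergence of two multiplier algorithms. His aim was a general-purpose method, and for that a global question remains. How much work does it take to get near a point which satisfies the necessary conditions, including the condition on the signs?

If no weight is ever negative, the cost is weakly convex, and polynomial bounds are known (Ref. 4). With weights of both signs, the class contains all differences of Lipschitz convex functions, and the known guarantees are weaker. Goldstein stationarity can be reached in polynomial time (Refs. 5–6), but it accepts the maximum of $-|x|$ as a solution. The algorithms of Refs. 10–11 reach critical points or, when the concave part has finitely many pieces, directionally stationary points in the limit. For general Lipschitz functions, Kornowski and Shamir (Ref. 7) proved that exponentially many evaluations are needed to come near an approximately stationary point. The same holds for coming close to the least value in a small ball (Ref. 8). Even testing stationarity of piecewise affine functions is intractable (Ref. 9).

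Generic perturbations make the regularity assumption of Ref. 1 and its relatives true (Refs. 3, 12–13), but these results bound no running time. Smoothed analysis (Ref. 14) asks for such a bound. It has been carried out for the $k$-means method (Ref. 15) and for methods of smooth optimization (Ref. 16). On the other hand, noise does not make the exact verification of piecewise linear networks easy (Ref. 17).

We show that a random shift of the kinks removes the obstacles of Refs. 7–8 for the whole unconstrained class of Ref. 1, and for arbitrary Lipschitz convex kinks in place of maxima. Let the smooth functions, their gradients, and the kinks be 1-Lipschitz. Let $m$ be the total number of arguments of the kinks, $\sigma$ the size of the shift, and $\Delta$ the initial excess of the cost over its infimum. For $0<\epsilon\le1$, our algorithm uses

$$O\big(m(\Delta+\epsilon^2)/(\epsilon^5\min\{\epsilon,\sigma\})\big)$$

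evaluations. In the ball of radius $r=\epsilon^2\min\{\epsilon,\sigma\}/(2m)$ around its output, the largest possible decrease of the cost has expectation $O(\epsilon r)$ (Theorem 4.1). The expectation is over the shift and the draws of the algorithm. The number of evaluations depends neither on the number of variables nor on the number of pieces of the kinks. We know of no earlier polynomial bound of this kind, even for the difference of two nondifferentiable convex functions.

The proof turns the sign condition of Ref. 1 into an algorithmic device. Randomly moving a kink of negative weight lowers the expected cost, and does so substantially whenever the current point is near that kink. The cost is bounded below, so this cannot happen often. Moving a kink of positive weight has the opposite effect, and such kinks must be held still. The difficulty caused by a nonlinear outer function is that the signs depend on the iterate, hence on the noise itself. We overcome it by freezing the signs over short blocks of iterations, each with its own copy of the fine part of the noise.

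Several ingredients are borrowed. Linearizing the concave part is the basis of Ref. 10, and linearizing the inner map in a trust region is as in Ref. 18. Gaussian smoothing is studied in Ref. 19. Solutions are followed along paths of Gaussian data in Ref. 20, and a random stopping index is used in Ref. 21. Our lower bound adapts the construction of Refs. 7–8.

Section 2 states the problem and the optimality conditions. Section 3 develops a local duality estimate. Section 4 gives the algorithm and the main theorem. Section 5 treats piecewise linear and unshifted problems, and Section 6 records what is not covered.

**Abbreviations**

| | |
|---|---|
| (NPS-$u$) | nondifferentiable problem with shift $u$ |
| (AR) | algorithm with randomly moving kinks |
| (AL) | its variant for piecewise linear problems |

**Notation**

Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The closed ball with center $x$ and radius $r$ is $\bar S(x,r)$. For $f:R^n\to R^m$, $\nabla f(x)$ is the $n\times m$ matrix of gradients. The subdifferential of a convex function $H$ is $\partial H$. We write $E$ for expectation and $\mathcal N(0,\tau^2I)$ for the centered Gaussian law on $R^m$ with covariance $\tau^2I$. The total variation distance between two laws is the largest difference between the probabilities they give to one event. All selections of subgradients and minimizers are taken to be Borel measurable.

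## 2. Problem Statement, Optimality Conditions

**2.1. Problem Statement.** Let

$$f_i:R^n\to R^{m_i},\qquad \gamma_i:R^{m_i}\to R,\qquad i=1,\dots,k,\qquad g:R^{n+k}\to R.$$

Put $m=m_1+\dots+m_k$ and $f=(f_1,\dots,f_k)$. For $u=(u_1,\dots,u_k)\in R^m$, let $z(x,u)\in R^k$ have components $\gamma_i(f_i(x)+u_i)$. The problem is

$$\text{(NPS-}u)\qquad \text{minimize }\ \phi(x,u)=g[x,z(x,u)],\qquad x\in R^n.$$

The choice $\gamma_i(\theta)=\max\{0,\theta\}$, $u=0$, gives Problem (NPS) of Ref. 1. The choice $\gamma_i(\theta)=\max_j\theta_j$ gives the cost of its Problem (NP). With $k=2$, $f_1(x)=f_2(x)=x$, and $g=z_1-z_2$, we obtain any difference of Lipschitz convex functions.

The functions and a starting point $x^\circ$ are fixed first, and then $u$ is drawn at random. We make four assumptions.

(A1) Each $\gamma_i$ is convex and 1-Lipschitz.

(A2) The maps $f,\nabla f,g,\nabla g$ are 1-Lipschitz.

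(A3) For some $\sigma>0$ and all $e\in R^m$, the total variation distance between the laws of $u$ and $u+e$ is at most $\|e\|/\sigma$.

(A4) For some $\Delta>0$, $\ E[\phi(x^\circ,u)-\inf_x\phi(x,u)]\le\Delta$.

The constant 1 is a normalization. If the constants in (A1)–(A2) are at most $L\ge1$, replace the data by $f(x/L)$, $\gamma_i/L$, and $g(x/L,Lz)/L^3$. This changes the bounds below by powers of $L$.

Assumption (A3) holds for independent Gaussian components with standard deviation $\sigma$ and arbitrary means. It also holds for the uniform law on any cube of side $\sigma\sqrt m$.

An *evaluation* returns the values and gradients of $g$ and of $f+u$, and a value and a subgradient of each $\gamma_i$, at points of our choice. The algorithm knows $\sigma$ and $\Delta$, but it cannot separate $u$ from $f$.

By (A1)–(A2),

$$\|z(x,u)-z(\tilde x,\tilde u)\|\le\|x-\tilde x\|+\|u-\tilde u\|.\tag{1}$$

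Hence $\phi$ is $\sqrt2$-Lipschitz in $x$ and 1-Lipschitz in $u$.

**2.2. Approximate Optimality Conditions.**

**Definition 2.1.** Let $\eta\ge0$. A point $x$ is *$\eta$-stationary* for a function $F$ if

$$\liminf_{\tilde x\to x}\,[F(\tilde x)-F(x)]/\|\tilde x-x\|\ge-\eta .$$

For a convex function, this means that there is a subgradient of norm at most $\eta$. For Problem (NPS) of Ref. 1 at a regular point, 0-stationarity amounts to the conditions of Theorem 2.2 there, including the sign condition. Definition 2.1 needs no regularity.

We shall control a stronger quantity, the *descent rate at radius $r$*,

$$\Gamma_r(x,u)=r^{-1}\Big[\phi(x,u)-\min_{\tilde x\in\bar S(x,r)}\phi(\tilde x,u)\Big]\in[0,\sqrt2].\tag{2}$$

The link between the two notions is a case of Ekeland's principle (Ref. 22).

**Lemma 2.1.** Let $\eta>0$ and $\Gamma_r(x,u)\le\eta/2$. Then there is an $\hat x\in\bar S(x,r/2)$ such that

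$$\phi(\tilde x,u)\ge\phi(\hat x,u)-\eta\|\tilde x-\hat x\|,\qquad\text{for all }\tilde x\in\bar S(\hat x,r/2).\tag{3}$$

In particular, $\hat x$ is $\eta$-stationary for $\phi(\cdot,u)$.

**Proof.** Let $\hat x$ minimize $\phi(\cdot,u)+\eta\|\cdot-x\|$ over $\bar S(x,r)$. Then

$$\eta\|\hat x-x\|\le\phi(x,u)-\phi(\hat x,u)\le\eta r/2 .$$

So $\bar S(\hat x,r/2)\subset\bar S(x,r)$, and (3) follows from minimality and the triangle inequality. □

## 3. Duality

Fix a base point $(\bar x,\bar u)$, and let $(a,w)\in R^n\times R^k$ be the gradient of $g$ at $[\bar x,z(\bar x,\bar u)]$. We call kink $i$ *negative* if $w_i<0$. For $\theta=(\theta_1,\dots,\theta_k)\in R^m$, put

$$G(\theta)=\sum_{w_i\ge0}w_i\gamma_i(\theta_i),\qquad H(\theta)=\sum_{w_i<0}|w_i|\gamma_i(\theta_i).\tag{4}$$

Both functions are convex, and both are 1-Lipschitz because $\|w\|\le1$. Let $P$ be the orthogonal projection onto the coordinates of the negative kinks. Then $H$ depends only on $P\theta$, and $G$ only on $(I-P)\theta$. The cost with frozen weights is

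$$\psi(x,u)=a'x+w'z(x,u)=a'x+G(f(x)+u)-H(f(x)+u).\tag{5}$$

By (1), it is 1-Lipschitz in $u$.

**Lemma 3.1.** For all $x,\tilde x\in\bar S(\bar x,R)$ and all $u$,

$$\big|[\phi(\tilde x,u)-\phi(x,u)]-[\psi(\tilde x,u)-\psi(x,u)]\big|\le2(R+\|u-\bar u\|)\,\|\tilde x-x\|.$$

**Proof.** By (1), the points $[x,z(x,u)]$ and $[\tilde x,z(\tilde x,u)]$ are at most $\sqrt2\|\tilde x-x\|$ apart. Both lie in the ball of radius $\sqrt2R+\|u-\bar u\|$ around $[\bar x,z(\bar x,\bar u)]$. On that ball, the gradient of $g(x,z)-a'x-w'z$ has norm at most the radius. □

Writing $H^*$ for the conjugate of $H$, we have

$$\psi(x,u)=\min_y\{a'x+G(f(x)+u)-y'(f(x)+u)+H^*(y)\}.$$

Thus the multipliers of the negative kinks are minimized over. Fixing them gives a majorant of $\psi$, and $\psi$ is concave in $Pu$. We need to know when the majorant is accurate on a whole ball. For $s>0$ and $\xi\sim\mathcal N(0,I)$, define

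$$D(\theta)=E\,H(\theta+s\xi)-H(\theta)\ge0.\tag{6}$$

The next lemma shows that this average controls the multipliers in every direction, with a constant independent of the dimension.

**Lemma 3.2.** If $\|d\|\le s$, $y_0\in\partial H(\theta)$, and $y_1\in\partial H(\theta+d)$, then

$$\|y_1-y_0\|\le13D(\theta)/s .$$

**Proof.** For every $e$,

$$H(\theta+e)\ge H(\theta+d)+y_1'(e-d)\ge H(\theta)+y_0'd+y_1'(e-d).$$

Together with the subgradient inequality at $\theta$, this gives

$$H(\theta+e)-H(\theta)-y_0'e\ge\max\{0,(y_1-y_0)'(e-d)\}.$$

Put $e=s\xi$ and take expectations. With $\zeta$ a standard normal scalar,

$$D(\theta)\ge s\|y_1-y_0\|\,E\max\{0,\zeta-1\}.$$

The last expectation is $0.0833\ldots>1/13$. □

Given $(x,u)$, put $\theta=f(x)+u$ and choose $y\in\partial H(\theta)$. Define the *convex model* and its *predicted decrease* by

$$\ell(d)=a'd+G(\theta+\nabla f(x)'d)-G(\theta)-y'\nabla f(x)'d,\qquad \mu=-\min_{\|d\|\le r}\ell(d).\tag{7}$$

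The function $\ell$ is convex and 3-Lipschitz. Since $\ell(0)=0$, we have $\mu\ge0$.

**Theorem 3.1.** Assume (A1)–(A2). Let $s=2r$ and $\bar S(x,r)\subset\bar S(\bar x,R)$. Let $x^+=x+d$, where

$$\|d\|\le r,\qquad \ell(d)\le-\mu+\epsilon r.\tag{8}$$

Then

$$\psi(x^+,u)\le\psi(x,u)-\mu+\epsilon r+r^2,\tag{9}$$

$$r\,\Gamma_r(x,u)\le\mu+13D(f(x^+)+u)+r^2+2(R+\|u-\bar u\|)r.\tag{10}$$

**Proof.** For $\|e\|\le r$, put $\theta_e=f(x+e)+u$ and

$$B(e)=H(\theta_e)-H(\theta)-y'(\theta_e-\theta)\ge0 .$$

By (A2), $\|\theta_e-\theta-\nabla f(x)'e\|\le r^2/2$. Since $G$ is 1-Lipschitz and $\|y\|\le1$,

$$\big|\psi(x+e,u)-\psi(x,u)-\ell(e)+B(e)\big|\le r^2.\tag{11}$$

Taking $e=d$ proves (9).

Next, $\theta$ and $\theta_e$ both lie within $2r=s$ of $\theta_d=f(x^+)+u$. Let $y_e\in\partial H(\theta_e)$. Two applications of Lemma 3.2 at $\theta_d$ give $\|y_e-y\|\le26D(\theta_d)/s$. By convexity,

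$$B(e)\le(y_e-y)'(\theta_e-\theta)\le13D(\theta_d).$$

Now (11) yields

$$\psi(x,u)-\psi(x+e,u)\le\mu+13D(\theta_d)+r^2 ,$$

and Lemma 3.1 gives (10). □

Apart from small errors, the right side of (10) consists of two quantities that can each be collected as a decrease of $\psi$. A step in $x$ collects $\mu$, and a random step in $Pu$ collects $D$. The algorithm alternates between the two.

## 4. Algorithms, Convergence Results

**4.1. Algorithm.** Given $0<\epsilon\le1$, set

$$\tau=\frac{\epsilon\min\{\epsilon,\sigma\}}{\sqrt m},\qquad s=\frac{\epsilon\tau}{\sqrt m},\qquad r=\frac s2,\qquad K=\Big\lceil\frac\epsilon r\Big\rceil,\qquad M=\Big\lceil\frac\Delta{\epsilon^2}\Big\rceil.\tag{12}$$

Put $\rho=\sqrt{1-s^2/\tau^2}$. For a projection $P$, a *transition* replaces $v\in R^m$ by

$$v+P[(\rho-1)v+s\xi],\tag{13}$$

where $\xi\sim\mathcal N(0,I)$ is a new, independent draw. A transition moves only the negative kinks, and it preserves the law $\mathcal N(0,\tau^2I)$.

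Algorithm (AR) proceeds as follows.

*Step 0.* Draw $v\sim\mathcal N(0,\tau^2I)$, and put $\bar u=u-v$. Draw $J$ uniformly from $\{0,\dots,M-1\}$ and $N$ uniformly from $\{0,\dots,K-1\}$. These draws are independent of each other and of $u$. Set $j=0$ and $\bar x=x^\circ$.

*Step 1.* Form $a,w,G,H,P$ at the base point $(\bar x,\bar u)$.

*Step 2.* If $j<J$, set $T=K$, draw a new $v^0\sim\mathcal N(0,\tau^2I)$, and generate $v^1,\dots,v^K$ by successive transitions. If $j=J$, set $T=N$ and $v^N=v$, and generate $v^{N-1},\dots,v^0$, in that order, by successive transitions. In both cases, write $u^t=\bar u+v^t$.

*Step 3.* Set $x^0=\bar x$. For $t=0,\dots,T-1$, form the model (7) at $(x^t,u^t)$, find $d$ satisfying (8), and set $x^{t+1}=x^t+d$.

*Step 4.* If $j=J$, return $x^T$. Otherwise, set $\bar x=x^T$, increase $j$ by one, and go to Step 1.

One pass through Steps 1–3 is a *block*. The last block ends at $u^N=u$, that is, at the given problem. The algorithm never needs $u$ itself, since

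$$f+\bar u=(f+u)-v,\qquad f+u^t=(f+u)-v+v^t .$$

A vector $d$ satisfying (8) is obtained by averaging $\lceil9/\epsilon^2\rceil$ iterates of the projected subgradient method, started at zero. Indeed, for a 3-Lipschitz convex function on a ball of radius $r$, the error after $q$ such iterations is at most $3r/\sqrt q$ (Ref. 23, Theorem 3.2).

**4.2. Convergence Results.** We compare the algorithm with a *forward process*. In this process, $\bar u$ is drawn with the law of $u$, and $M$ blocks are run, all of them as in the case $j<J$. Denote its iterates and shifts in block $j$ by $x^{j,t}$ and $u^{j,t}$. Let $(J,N)$ be as in Step 0, independent of the process.

The next two lemmas do not use the particular values (12). They hold for any $0<s\le\tau$, any positive integers $K,M$, and any rule in Step 3 that determines $x^{t+1}$ from $(x^t,u^t)$ and the base point.

**Lemma 4.1.** Assume (A3), and let $x$ be the output of Algorithm (AR). The total variation distance between the laws of $(x,u)$ and $(x^{J,N},u^{J,N})$ is at most $\tau\sqrt m/\sigma$.

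**Proof.** Modify Step 0 by drawing $\bar u$ with the law of $u$, independently of $v$, and redefining $u=\bar u+v$. In both versions, $(x,u)$ is the same function of $(\bar u,v)$ and of further draws that are independent of this pair. Given $v$, the two laws of $\bar u$ are translates of each other by $v$. By (A3), the two versions are therefore at total variation distance at most

$$E\|v\|/\sigma\le\tau\sqrt m/\sigma .$$

It remains to identify the modified version with the forward process. Fix $(J,N)$. The blocks $j<J$ have the same law in both. They determine the base point and the projection $P$ of block $J$. They depend on $\bar u$ and on their own draws, but not on $v$. Conditionally on $\bar u$ and on these blocks, $v$ therefore still has the law $\mathcal N(0,\tau^2I)$.

Under this conditioning, $v^0,\dots,v^N$ is a centered Gaussian sequence with

$$E[v^t(v^l)']=\tau^2\big(\rho^{|t-l|}P+I-P\big),$$

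whether it is generated forward or backward. The point $x^N$ is the same function of this sequence in both cases. □

From now on, we work with the forward process. Within a block we omit the index $j$, and we put

$$D_t=D(f(x^{t+1})+u^t).$$

Each $v^t$ has the law $\mathcal N(0,\tau^2I)$, so $E\|v^t\|\le\tau\sqrt m$.

**Lemma 4.2.** Assume (A1)–(A2). For $0\le t<K$,

$$E[\psi(x^{t+1},u^{t+1})-\psi(x^{t+1},u^t)]\le-E D_t+s^2\sqrt m/\tau.\tag{14}$$

**Proof.** Condition on everything drawn before the vector $\xi$ that produces $v^{t+1}$. This fixes $H$, $P$, $v^t$, and $x^{t+1}$. Put $\theta=f(x^{t+1})+u^t$.

The transition leaves the term $G$ in (5) unchanged. Since $H$ is 1-Lipschitz and depends only on the coordinates in the range of $P$, its new value is

$$H\big(\theta+(\rho-1)v^t+s\xi\big)\ge H(\theta+s\xi)-(1-\rho)\|v^t\|.$$

So the conditional expectation of the change in $\psi$ is at most $-D_t+(1-\rho)\|v^t\|$. Finally, $1-\rho\le1-\rho^2=s^2/\tau^2$. □

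**Theorem 4.1.** Assume (A1)–(A4), let $0<\epsilon\le1$, and choose the parameters by (12). Algorithm (AR) solves at most

$$\frac{4m(\Delta+\epsilon^2)}{\epsilon^3\min\{\epsilon,\sigma\}}\tag{15}$$

convex subproblems (8), each with $O(\epsilon^{-2})$ evaluations. Its output $x$ satisfies

$$E\,\Gamma_r(x,u)\le152\,\epsilon,\qquad r=\epsilon^2\min\{\epsilon,\sigma\}/(2m).\tag{16}$$

The expectation is over $u$ and the draws of the algorithm.

**Proof.** Put $R=Kr$. By (12),

$$r\le\epsilon\le R\le2\epsilon,\qquad \tau\sqrt m\le\epsilon^2\le\epsilon R,\qquad s^2\sqrt m/\tau=2\epsilon r.\tag{17}$$

There are at most $MK\le(1+\Delta/\epsilon^2)(2\epsilon/r)$ subproblems, which is (15).

Consider one block of the forward process, and let $\mu_t$ be the predicted decrease at $(x^t,u^t)$. Every step has length at most $r$. Hence $\bar S(x^t,r)\subset\bar S(\bar x,R)$ for $t<K$, and Theorem 3.1 applies. Adding (9) and (14), and using (17), we get

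$$E(\mu_t+D_t)\le E[\psi(x^t,u^t)-\psi(x^{t+1},u^{t+1})]+4\epsilon r .$$

Summation over the block gives

$$E\sum_{t=0}^{K-1}(\mu_t+D_t)\le E[\psi(x^0,u^0)-\psi(x^K,u^K)]+4\epsilon R.\tag{18}$$

We return to the true cost at the shift $\bar u$, which is common to all blocks. Since $\psi$ is 1-Lipschitz in $u$, Lemma 3.1 at $u=\bar u$ shows that

$$\psi(x^0,u^0)-\psi(x^K,u^K)\le\phi(x^0,\bar u)-\phi(x^K,\bar u)+2R^2+\|v^0\|+\|v^K\|.$$

By (17), the last three terms have total expectation at most $6\epsilon R$. Therefore,

$$E\sum_{t=0}^{K-1}(\mu_t+D_t)\le E[\phi(x^0,\bar u)-\phi(x^K,\bar u)]+10\epsilon R.\tag{19}$$

Each block starts where the preceding one ends, so the cost differences in (19) telescope over the $M$ blocks. The vector $\bar u$ has the law of $u$. By (A4), the expected sum of these differences is at most

$$\Delta\le M\epsilon^2\le M\epsilon R .$$

Dividing by $MK$, we find that the quantities $\mu$ and $D$ at the random index $(J,N)$ satisfy

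$$E(\mu+D)\le11\epsilon r.\tag{20}$$

Now apply (10) at this index. By (17) and (20),

$$E\,\Gamma_r(x^{J,N},u^{J,N})\le143\epsilon+r+2(R+\tau\sqrt m)\le150\epsilon .$$

Since $0\le\Gamma_r\le\sqrt2$, Lemma 4.1 shows that passing to the actual algorithm adds at most $\sqrt2\,\tau\sqrt m/\sigma\le\sqrt2\,\epsilon$. This proves (16). □

**Corollary 4.1.** Assume (A1)–(A4), and let $\eta,\delta,p\in(0,1)$. Run Algorithm (AR) with

$$\epsilon=\min\{p\eta/304,\ \delta\}.$$

With probability at least $1-p$, its output is within distance $\delta$ of a point $\hat x$ that satisfies (3), and hence is $\eta$-stationary for (NPS-$u$). The number of evaluations is polynomial in $m,\Delta,1/\sigma,1/\eta,1/\delta,1/p$.

**Proof.** By (16) and Markov's inequality, $\Gamma_r(x,u)\le\eta/2$ with probability at least $1-p$. Apply Lemma 2.1, noting that $r\le\epsilon\le\delta$. □

## 5. Results for Piecewise Linear and Unshifted Problems

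**5.1. Exact Local Minima.** Suppose that $g(x,z)=a'x+w'z$, that $f$ is affine, and that every kink is $\max_j\theta_j$ or $\max\{0,\theta\}$. Then $\psi=\phi$, and the weights do not depend on the base point. Let $\alpha\in(0,1]$ satisfy $|w_i|\ge\alpha$ for every negative kink. Given $p\in(0,1)$, set

$$M=1,\qquad \tau=\frac{p\sigma}{3\sqrt m},\qquad s=\frac{p\alpha\tau}{39\sqrt m},\qquad K=\Big\lceil\frac{39(\Delta+\sigma)}{p\alpha s}\Big\rceil.\tag{21}$$

Algorithm (AL) is Algorithm (AR) with these parameters and the following rule in Step 3. Select a maximizing piece of each negative kink at $f(x^t)+u^t$, and let $y$ be the corresponding subgradient of $H$. Let $x^{t+1}$ minimize

$$\Phi_t(x)=a'x+G(f(x)+u^t)-y'(f(x)+u^t),\qquad x\in R^n.\tag{22}$$

At the end, the algorithm performs one more step of this kind at $(x^N,u)$ and returns $x^{N+1}$.

The kinks are positively homogeneous, so $\Phi_t\ge\phi(\cdot,u^t)$, with equality at $x^t$. By (A4) and the Lipschitz dependence on $u$, the cost is bounded below for every shift. Thus (22) is a solvable linear program.

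**Theorem 5.1.** Under (A1)–(A4) and the assumptions of this subsection, Algorithm (AL) solves

$$O\big(m(\Delta+\sigma)/(p^3\alpha^2\sigma)\big)$$

linear programs. With probability at least $1-p$, it returns an exact local minimum of (NPS-$u$).

**Proof.** The count follows from (21). In the forward process, put

$$\theta=f(x^{t+1})+u^t,\qquad B_t=H(\theta)-y'\theta\ge0 .$$

Call the *deficit* of a piece the amount by which it falls short of its kink at $\theta$. Then $B_t$ is the sum, over the negative kinks, of $|w_i|$ times the deficit of the selected piece.

We claim that $x^{t+1}$ is a local minimum of $\phi(\cdot,u^t)$ whenever

$$B_t+13D_t<\alpha s.\tag{23}$$

Fix a negative kink and one of its maximizing pieces at $\theta$. Suppose that a different piece has deficit less than $s$. Changing one coordinate of $\theta$ by less than $s$ then makes that piece maximizing. This produces subgradients of $H$, at $\theta$ and at the new point, that differ in norm by at least $\alpha$. Lemma 3.2 gives $13D_t\ge\alpha s$, contrary to (23).

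So the maximizing piece is unique, and all other pieces have deficit at least $s$. Since $B_t<\alpha s$, the selected piece is the maximizing one. This holds for every negative kink. Hence $\phi(\cdot,u^t)=\Phi_t$ near $x^{t+1}$, and the claim follows.

Next,

$$\phi(x^{t+1},u^t)=\Phi_t(x^{t+1})-B_t\le\phi(x^t,u^t)-B_t .$$

Add (14) and sum over $t$. Replacing $u^0$ and $u^K$ by $\bar u$ costs at most $2\tau\sqrt m\le\sigma$ in expectation. By (A4) and (21),

$$E(B_N+D_N)\le(\Delta+\sigma)/K+s^2\sqrt m/\tau\le2p\alpha s/39 .$$

By Markov's inequality, (23) fails at $t=N$ with probability at most $2p/3$. The output is determined by $(x^N,u)$, so Lemma 4.1 adds at most $p/3$. □

**5.2. Necessity of the Shift.** The lower bounds of Refs. 7–8 concern an oracle for the cost as a whole. We show that their construction can be adapted to separate evaluations of the kinks.

We use the following result (Ref. 8, Proposition 3.1). Let a randomized algorithm make a given finite number of queries to a function on $R$, each answered with local information only. Then there exist $\beta\in(0,1]$ and a convex, 1-Lipschitz function $h:R\to[2,\infty)$ with these properties:

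(i) $h(0)\le3$, and $h$ has a unique minimizer $t^*$;

(ii) all subgradients of $h$ away from $t^*$ have absolute value at least $1/8$;

(iii) with probability at least $3/4$, no query comes within $\beta$ of $t^*$.

**Theorem 5.2.** Let $T+1\le e^{(n-1)/8}/4$. Consider any randomized algorithm that evaluates the values and subdifferentials of two convex functions at $T$ points of $R^n$. There are convex, 3-Lipschitz functions $C_1,C_2$ such that $F=C_1-C_2$ satisfies $F(0)-\inf F\le1$ and, with probability at least $1/2$, the output is farther than $1/4$ from every $(1/20)$-stationary point of $F$.

**Proof.** Write $x=(x_1,x_2)\in R^{n-1}\times R$, and put

$$C_0(x)=\tfrac12\|x_1\|+h(x_2),\qquad C_1(x)=\tfrac32C_0(x)+\max\{0,\|x_1\|-1\}.$$

Run the algorithm on the pair $(C_1,C_0)$, counting its output as one more query. This is a local algorithm for $h$. Choose $h$ and $\beta$ by the quoted result, and let $h^*=h(t^*)$. For a unit vector $\omega\in R^{n-1}$, define

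$$C_2(x)=\max\{C_0(x),\ \omega'x_1+h^*+\beta/8\}.$$

Both $C_1$ and $C_2$ are convex and 3-Lipschitz. We have $F=\min\{A_1,A_2\}$, with the convex functions

$$A_1=\tfrac14\|x_1\|+\max\{0,\|x_1\|-1\}+\tfrac12h(x_2),$$

$$A_2=\tfrac34\|x_1\|+\max\{0,\|x_1\|-1\}-\omega'x_1+\tfrac32h(x_2)-h^*-\beta/8 .$$

In particular, $F(0)\le3/2$ and $F\ge5/8$.

Let $x$ be $(1/20)$-stationary for $F$. Any $A_i$ that equals $F$ at $x$ then has a subgradient of norm at most $1/20$ there. For $A_1$, this forces $x=(0,t^*)$, where $A_2<A_1$. So $A_2$ has such a subgradient.

The first component of a subgradient of $A_2$ has norm at least $1/4$, unless $\|x_1\|=1$. In that case it equals $\kappa x_1-\omega$, with $\kappa>0$. It follows that $\|x_1\|=1$ and $\omega'x_1>0.99$. Every $\tilde x$ within distance $1/4$ of $x$ therefore satisfies

$$\omega'\tilde x_1>0.74>\tfrac12\|\tilde x_1\|.\tag{24}$$

Now draw $\omega$ uniformly from the unit sphere, independently of the run on $(C_1,C_0)$. For a fixed $x_1$, the probability that $\omega'x_1>\frac12\|x_1\|$ is at most $e^{-(n-1)/8}$ (Ref. 24, Lemma 2.2). Hence, with probability at least $1/2$, all $T+1$ points of that run satisfy

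$$|x_2-t^*|>\beta,\qquad \omega'x_1\le\tfrac12\|x_1\|.$$

At such points $h(x_2)>h^*+\beta/8$, so $C_2=C_0$ in a neighborhood of each. The run on $(C_1,C_2)$ is then identical to the run on $(C_1,C_0)$, and its output violates (24). By averaging, some fixed $\omega$ has the stated property. □

After rescaling by absolute constants, $F$ is an instance of (NPS-0) that satisfies (A1), (A2), and (A4), with $k=2$ and $m=2n$. Thus (A3) cannot be dropped from Corollary 4.1.

Perturbing the cost by a linear term does not replace it. If $\|b\|\le1/40$, every $(1/40)$-stationary point of $F+b'x$ is $(1/20)$-stationary for $F$.

## 6. Conclusions

For unconstrained problems with Lipschitz convex kinks and Lipschitz smooth data, coming near an approximately stationary point takes exponentially many evaluations in the worst case and polynomially many after a random shift of the kinks. No regularity, complementarity, or second-order assumption is needed, and the weights of the kinks may change sign.

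Outside the piecewise linear case of Theorem 5.1, the guarantee is of first order and approximate. We do not prove that the output lies in the region of local convergence of the multiplier algorithms of Ref. 1. The exponents in (15) are not claimed to be optimal, and we report no computations.

We also do not cover the equality constraints of Problem (NP) in Ref. 1, or kinks nested with mixed signs. There the weight of a kink depends on other multipliers, which can jump over arbitrarily short distances, so that Lemma 3.1 is not available. Our argument does not decide whether a polynomial smoothed bound holds for those problems.
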